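\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathbf{p}}

\begin{document}
\title{Online network coding with a sample-path guarantee on decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender broadcasts a packet stream to $n$ receivers over an erasure channel with perfect, immediate feedback. Known codes keep each receiver's deficit in degrees of freedom as small as its backlog under ARQ on a private link, whatever the erasures. The number of undecoded packets can nevertheless grow without bound. We show that this is avoidable for every $n$. Over a large field depending only on $n$, a deterministic online linear code keeps the number of packets not yet decoded by all receivers at most $c_n(Q^*+1)$, where $Q^*$ is the largest ARQ backlog of any receiver so far. The bound holds for every arrival and erasure sequence and needs no spare capacity. No code has a peak below $Q^*$, and our constant is $c_n=2^{O(n^4\log^2 n)}$. For random traffic with a gap $\epsilon$ to capacity, under a fourth-moment condition that allows bursty and correlated erasures, the same code leaves $O(1/\epsilon)$ packets undecoded in expectation. For three receivers, a simpler code is within a factor of two of ARQ at each receiver in every slot. None of these guarantees extends to in-order delivery, even with two receivers.
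\end{abstract}

\section{Introduction}
This paper concerns a sender that streams packets to several receivers and learns, after every slot, which of them got its transmission. We ask how many packets must be left undecoded when nothing is assumed about the losses.

\subsection{Background}
Three kinds of feedback schemes bear on this question.

{\bf 1. ARQ:} With a single receiver, the sender can repeat the oldest outstanding packet until it gets through. This minimizes the backlog in every slot, for every sequence of arrivals and erasures.

{\bf 2. Online network coding:} Sundararajan, Shah and M\'edard \cite{ssm} carried part of this guarantee over to broadcast. They associate with each receiver a \emph{virtual queue}, which counts the linear equations it lacks. Under their drop-when-seen algorithm, each virtual queue evolves as an ARQ queue on a private link would. The sender's buffer is bounded by the sum of these queues. They point out that this bound is combinatorial and survives adversarial erasures.

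{\bf 3. Coding for early decoding:} Equations are of no use to an application until they can be solved. With two receivers, every innovative reception can be made to reveal a packet at no cost in throughput, but with three this is impossible \cite{durvy}. The authors of \cite{ssm} therefore ask only for a mean delay of the same order as ARQ, namely $O(1/(1-\rho))$ at load $\rho$. They conjecture that a particular three-receiver code achieves it when erasures are independent across slots and receivers. A code for any number of receivers, with a similar conjecture, appears in \cite{sadeghi}.

\subsection{Motivation}
Thus the known guarantee on the sender's queue holds on every sample path, while decoding has mostly been studied for independent erasures. The difference matters. Suppose that a packet arrives in every slot, and that the only erasure ever is at the second of two receivers in slot 1. Drop-when-seen transmits $\pp_1,\ \pp_1+\pp_2,\ \pp_2+\pp_3,\ldots$. The second receiver is always one equation short and never decodes anything.

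Such a chain can be cut by sending a packet uncoded \cite{barros}, but this wastes a reception at the other receivers. With no spare capacity, wasted receptions are never made up. A bounded backlog then permits only a bounded number of them over all time. The sender cannot wait for a convenient erasure pattern either, since that pattern may never occur.

Is there a code that mixes packets enough to serve everyone at full rate, and still keeps all its chains short, however the erasures fall? We show that there is one for every number of receivers.

\section{Our contribution}
Let $A(s,t]$ be the number of arrivals in slots $s+1,\ldots,t$. Let $S_j(s,t]$ be the number of these slots without an erasure at receiver $j$. The ARQ backlog, or virtual queue, of receiver $j$ is
\[
Q_j(t)=\max_{0\le s\le t}\{A(s,t]-S_j(s,t]\}.
\]
For $\eta\in[0,1]$ we also use the largest virtual queue when the arrival rate is raised by $\eta$:
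\[
Q^\eta(t)=\max_j\,\max_{0\le s\le t}\{A(s,t]+\eta(t-s)-S_j(s,t]\}.
\]

\begin{definition}[Undecoded packets]
Among the packets that have arrived by the end of slot $t$, $U_j(t)$ is the number that receiver $j$ has not decoded, and $U(t)$ is the number that at least one receiver has not decoded.
\end{definition}

By time $t$, receiver $j$ can decode at most $S_j(s,t]$ of the packets that arrived after slot $s$. Hence every code, even one that knows the future, satisfies
\begin{equation}\label{eq:lower}
U_j(t)\ge Q_j(t),\qquad U(t)\ge Q^0(t).
\end{equation}
All our results use the model of Section \ref{sec:setup}, with at most one arrival per slot and perfect, immediate feedback.

\subsection{A guarantee on every sample path}

\begin{theorem}\label{thm:main}
\itshape For every $n\ge2$ there are constants $c_n=2^{O(n^4\log^2n)}$ and $q_n$, with $\log q_n=2^{O(n\log n)}$, such that the following holds. Over every finite field of size $q\ge q_n$ there is a deterministic online linear code for $n$ receivers such that, for every sample path, every $\eta\in[0,1]$ and every $t$,
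\begin{equation}\label{eq:main}
U(t)\le\max_{0\le s\le t}\big\{c_n\,(Q^\eta(s)+1)-\eta\,(t-s)\big\}.
\end{equation}
In particular, $U(t)\le c_n\big(1+\max_{s\le t}\max_jQ_j(s)\big)$.
\end{theorem}

The code is not told $\eta$ or any bound on the queues. Since it is deterministic, the erasures may be chosen by an adversary who sees each transmission. By (\ref{eq:lower}), the peak of $U$ is optimal up to constants depending only on $n$. Taking $\eta>0$ shows that an old peak is forgotten when there is spare capacity.

The benchmark in Theorem \ref{thm:main} is the worst receiver, and the code may send non-innovative packets. With three receivers, both limitations can be removed.

\begin{theorem}\label{thm:three}
\itshape For $n=3$ and $q\ge3$, there is a deterministic online linear code with $U_j(t)\le2Q_j(t)$ for every sample path and all $j$ and $t$. Every transmission is innovative to each receiver that still lacks a packet.
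\end{theorem}

\subsection{Decoding delay and delivery delay}
The sum $\sum_{t\le T}U(t)$ is the total time that packets have spent, up to slot $T$, waiting to be decoded by everyone. A bound on $U$ therefore bounds the average decoding delay in this accumulated sense. It does not bound the delay of each individual packet.

\begin{theorem}\label{thm:random}
\itshape Let the sample path be random. Suppose that for some $\epsilon\in(0,1]$ and $\sigma\ge1$,
\begin{equation}\label{eq:moment}
\E\Big[\big(A(s,t]-S_j(s,t]+\epsilon(t-s)\big)_+^4\Big]\le\sigma^4(t-s)^2
\end{equation}
for all $j$ and $0\le s<t$. Then the code of Theorem \ref{thm:main} has $\E[U(t)]\le c_n'\sigma^2/\epsilon$ for all $t$, where $c_n'$ depends only on $n$.
\end{theorem}

Suppose the slots are independent, with arrival probability $\lambda$ and reception probabilities at least $\mu>\lambda$. Then (\ref{eq:moment}) holds with $\epsilon=\mu-\lambda$ and $\sigma=2$, whatever the correlation between receivers. The average decoding delay thus has the order $1/(1-\rho)$ sought in \cite{ssm}, where $\rho=\lambda/\mu$. The condition also holds for Bernoulli arrivals on a channel driven by any fixed irreducible finite Markov chain, with $\sigma$ depending only on the chain. Our code is different from the modules of \cite{ssm,sadeghi}, and we make no claim about those modules.

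The conjecture in \cite{ssm} gives decoding and in-order delivery the same order of delay. Once independence is dropped, the two separate. Let $\hat U(t)$ be the number of arrived packets that have not yet been delivered in order to every receiver.

\begin{theorem}\label{thm:order}
\itshape Let $n=2$, and consider any linear code, online or not.
\begin{enumerate}
\item[(a)] There is a sample path, independent of the code, on which $Q_1(t),Q_2(t)\le1$ for all $t$ and $\hat U(t)$ is unbounded.
\item[(b)] For every integer $b\ge6$ there is a sample path, independent of the code, that satisfies (\ref{eq:moment}) with $\epsilon=1/b$ and $\sigma=17$, and on which
\[
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\hat U(t)\ge\frac1{160\,\epsilon^2}.
\]
\end{enumerate}
\end{theorem}

\subsubsection*{Related earlier work}
The closest sample-path results are the queue bound of \cite{ssm} and the two-receiver code of \cite{durvy}. For a finite file, Sung et al.\ \cite{sung} study codes whose completion time is optimal on every channel realization. Keller, Drinea and Fragouli \cite{keller,drinea} study offline and online algorithms for another measure, the number of receptions that reveal no packet. Barros et al.\ \cite{barros} and Fu et al.\ \cite{fu} analyze delay under independent erasures and reduce it by giving up throughput. We know of no earlier bound of the form (\ref{eq:main}) for a general number of receivers.

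Several of our tools are borrowed. Labeling coded packets by the receivers that know them is standard for feedback codes \cite{wang,gatzianas}. A cascade of shrinking layers appears in Tornado codes \cite{luby}, and the unique-neighbor argument comes from expander codes \cite{sipser}. Alon and Berman \cite{alon} applied the Steinitz lemma to regular hypergraphs, as we do in Lemma \ref{lem:balance}. Lemma \ref{lem:local} is a general-position property of Reed--Solomon codes of the kind studied in \cite{bgm}. The random scaling in Lemma \ref{lem:split} follows the classical counting argument for alternant codes \cite{ms}. The new step is to use these tools to break coded packets into pieces that are wanted by strictly fewer receivers.

\subsubsection*{Implications}
\begin{itemize}
\item {\bf Bounded buffers at full load:} Suppose $A(s,t]\le S_j(s,t]+b$ for all $j$ and $s\le t$, a burstiness constraint in the style of \cite{cruz}. Then neither the sender nor any receiver needs to hold more than $c_n(b+1)$ packets between slots (Section \ref{sec:overhead}).
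\item {\bf Queue management:} With this code, dropping a packet only when all receivers have decoded it already gives a peak queue of optimal order.
\end{itemize}

\subsection{Organization}
Section \ref{sec:setup} gives the model. Section \ref{sec:ledger} introduces our bookkeeping and proves Theorem \ref{thm:three}. Section \ref{sec:coding} constructs a coding module for receivers that advance at nearly the same pace. Section \ref{sec:queuing} adds a queuing module that enforces this pace, and proves Theorem \ref{thm:main}. Section \ref{sec:delay} proves Theorems \ref{thm:random} and \ref{thm:order}. The remaining sections discuss overhead and open questions.

\section{The setup}\label{sec:setup}
We use the model of \cite{ssm} without its probabilistic assumptions. The set of receivers is $[n]=\{1,\ldots,n\}$.

\subsection*{Packets and knowledge}
Packets $\pp_1,\pp_2,\ldots$ are vectors over $\F$. A \emph{symbol} is a formal linear combination of packets. The space $V_j$ is spanned by the symbols that receiver $j$ has received. The receiver \emph{knows} the symbols in $V_j$, and has \emph{decoded} $\pp$ if $\pp\in V_j$. A symbol outside $V_j$ is \emph{innovative} to it. A packet is \emph{delivered} once it and all earlier packets are decoded.

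\subsection*{Arrivals and service}
At most one packet arrives at the start of each slot. The sender then transmits at most one symbol formed from arrived packets, with its coefficients in the header. The symbol reaches a set $R(t)\subseteq[n]$. A \emph{sample path} is an arbitrary choice of the arrival slots and the sets $R(t)$.

\subsection*{Feedback and timing}
The sender learns $R(t)$ before slot $t$ ends. A code is \emph{online} if its choice in slot $t$ depends only on the arrivals up to that slot and on $R(1),\ldots,R(t-1)$. The system starts empty, and all queues are measured at the ends of slots.

\section{The ledger}\label{sec:ledger}
\subsection{Entries and weights}
The sender admits packets into the coding process one at a time, and keeps a list of the symbols it still owes.

\begin{definition}[Entry]
An \emph{entry} $e=(z_e,M_e)$ consists of a symbol $z_e$ and a nonempty \emph{demand set} $M_e\subseteq[n]$, such that every receiver outside $M_e$ knows $z_e$. The receivers in $M_e$ \emph{demand} the entry. It is \emph{full} if $M_e=[n]$.
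\end{definition}

\begin{definition}[Ledger]
A \emph{ledger} is a list of entries, together with a set $C_j(e)$ of admitted packets for each entry $e$ and each $j\in M_e$. For every admitted packet $\pp$ and every receiver $j$, we require
\[
\pp\in V_j+\mathrm{span}\{z_e:\ j\in M_e,\ \pp\in C_j(e)\}.
\]
The \emph{weight} of $e$ is $\max_{j\in M_e}|C_j(e)|$.
\end{definition}

Thus $C_j(e)$ holds the packets that may be waiting for $e$ at receiver $j$. The number of admitted packets that $j$ has not decoded is at most the total weight of the entries it demands.

Two operations preserve a ledger without increasing any weight. To \emph{admit} $\pp$, add the entry $(\pp,[n])$, of weight 1. To \emph{serve} a collection of entries with disjoint demand sets, transmit the sum of their symbols. A receiver in one of these sets knows all the other summands. If it gets the sum, it learns its own summand and is removed from that demand set. An entry is deleted when its demand set becomes empty.

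\subsection{The three-receiver case}
The following proof shows in its simplest form how demand sets can shrink when weights grow.

\begin{IEEEproof}[Proof of Theorem \ref{thm:three}]
Admit each packet on arrival. We maintain that an entry has weight at most 2 if one receiver demands it, and at most 1 otherwise. Call a receiver active if it demands some entry. If the demand sets of some entries partition the active receivers, serve those entries.

Such a partition exists if at most two receivers are active, if some entry is full, or if at most one two-element set occurs as a demand set. In the remaining case there are, after relabeling, entries $(y,\{1,2\})$ and $(z,\{1,3\})$. Transmit $y+z$. If receiver 1 misses it, remove the receivers that got it from the two demand sets.

If receiver 1 gets it, consider the plane with formal basis $y,z$. Receivers 1, 2 and 3 know the three distinct lines spanned by $y+z$, $z$ and $y$. Each of receivers 2 and 3 knows the whole plane if it also got $y+z$. If neither did, transmit $y+\alpha z$, where $\alpha\ne0,1$, until some receiver gets it and so learns the whole plane.

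At most two receivers now lack the plane, each by one equation. Replace the two original entries by one entry for each such receiver, demanded by that receiver alone. If there are two such receivers, give each a symbol spanning the other's line. If there is one, give it any symbol of the plane off its own line. These are valid entries of weight at most 2.

Count the entries that $j$ demands, with the pair counted once while $y+\alpha z$ is being repeated. This count rises with each arrival, and falls with each reception as long as it is positive. It therefore equals $Q_j(t)$, and $U_j(t)\le2Q_j(t)$ follows. The number of equations that $j$ lacks is at most this count, and is at least $Q_j(t)$ under any code. So it equals $Q_j(t)$ on every sample path, which gives the innovation claim.
\end{IEEEproof}

\section{The coding module}\label{sec:coding}
In this section, packets are available whenever the module asks to admit one, and time advances in \emph{rounds}. In a round, the module transmits a symbol. It is then told a nonempty set of receivers that are \emph{credited} with the symbol. All credited receivers have received it, and the module ignores any other reception.

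Let $r_j$ be the number of credits of receiver $j$, and let $r=\min_jr_j$. We say that the \emph{spread is at most $B$} if $r_j\le r+B$ for all $j$ at all times. In that case the credits of any two receivers over any stretch of consecutive rounds differ by at most $2B$.

\begin{theorem}\label{thm:module}
\itshape Let $n\ge2$ and let $q$ satisfy (\ref{eq:field}) below. There is a constant $\Gamma=2^{O(n^4\log^2n)}$ and, for each integer $B\ge1$, a deterministic module with the following properties whenever the spread is at most $B$. At all times, at most $\Gamma B$ admitted packets are not decoded by all receivers. The number $\delta$ of admitted packets that are decoded by all receivers satisfies $|\delta-r|\le\Gamma B$.
\end{theorem}

The rest of this section proves the theorem.

\subsection{An intuitive description}
A \emph{family} is a finite list of nonempty subsets of $[n]$, with repetitions allowed. The \emph{degree} of a receiver is the number of members that contain it. A nonempty family is \emph{balanced} if all degrees are equal.

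Suppose the demand sets of $m'$ entries form a balanced family of degree $k'$. We can \emph{merge} them into $k'$ full entries by multiplying their symbols by a $k'\times m'$ Vandermonde matrix with distinct nodes. Every receiver demands $k'$ of the old symbols and knows the rest, so it can recover them from the new ones. Merging wastes nothing. But erasures turn the new entries into partial ones, which must be merged again, and weights may multiply each time.

To stop this, we process many entries together in a \emph{batch}. Receivers that demand the same inputs of the batch form a \emph{class}. The batch runs until every receiver lacks only a small fraction of its symbols. The code is designed so that the remaining uncertainties of different classes are then linearly independent. What is left can therefore be split into entries that each lie within one class. Weights grow only when demand sets shrink, and that can happen at most $n-1$ times.

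\subsection{Some preliminaries}
We use the constants
\[
g=(2n-1)^{n-1},\quad \kappa=3ng,\quad L=\lceil n\ln(8\cdot10^5n\kappa^2)\rceil,\quad \Phi=9\kappa g^L,
\]
and the following multiples of $B$:
\[
\Delta=4gLB,\qquad d=4n\Delta,\qquad N=10^5\kappa d.
\]
We assume that
\begin{equation}\label{eq:field}
\log_2q>4\cdot10^5\,n^2\kappa^2.
\end{equation}
The next three lemmas are proved in the appendices.

\begin{lemma}\label{lem:balance}
\itshape Suppose the degrees of a family differ by at most an integer $\beta$, and it has no balanced subfamily with at most $g$ members. Then it has at most $\beta g$ members.
\end{lemma}

Fix a balanced family $\mathcal F$ with at most $g$ members and degree $k_0$. Two receivers are in the same \emph{class} if they belong to the same members of $\mathcal F$. A class is \emph{tight} if it is itself a member of $\mathcal F$.

A \emph{group} consists of $3n$ copies of $\mathcal F$, listed as $M_1,\ldots,M_m$. It has degree $k=3nk_0$, and $k\le m\le\kappa$. For a class $P$, put $I_P=\{i:P\subseteq M_i\}$, so that $|I_P|=k$. We write $\ee_i$ for a unit vector.

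\begin{lemma}\label{lem:local}
\itshape There is a $k\times m$ matrix $G$ with the following properties.
\begin{enumerate}
\item For each class $P$, the columns in $I_P$ form an invertible matrix. Let $J_P$ be its inverse, padded with zero rows to size $m\times k$.
\item The vectors $J_P\ee_{k-1}$ and $J_P\ee_k$, taken over all classes $P$, are linearly independent.
\item If $P$ is tight, then $J_P\ee_k$ has exactly one nonzero coordinate.
\end{enumerate}
\end{lemma}

Let $K=(k-1)N$, and divide the rows of a $K\times K$ matrix into $N$ \emph{blocks} of $k-1$ rows. Note that
\begin{equation}\label{eq:K}
K\le\kappa N=4\cdot10^5\,n\kappa^2\Delta.
\end{equation}

\begin{lemma}\label{lem:mix}
\itshape There is an invertible $K\times K$ matrix $H$, with at most 9 nonzero entries per column, that has the following property. For every nonempty set $\mathcal T$ of at most $d$ columns, some block has exactly one nonzero entry in the columns $\mathcal T$, and this entry is in the last row of the block.
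\end{lemma}

\subsection{Formal description of the algorithm}
All choices below are made by fixed deterministic rules. The invertible diagonal matrix $D$ is supplied by Lemma \ref{lem:split}.

\medskip
\noindent{\it\underline{Algorithm 1}}

Start with an empty ledger and repeat the following. Suppose that, for some balanced family $\mathcal F$ with at most $g$ members, the ledger contains entries whose demand sets form $N$ groups. Then run a batch with those entries as \emph{inputs}. Otherwise admit one packet. A batch has four steps.

\begin{enumerate}
\item[1.] {\it Encode:} Let $z_\nu$ be the vector of the $m$ input symbols in group $\nu$. Call the last component of $Gz_\nu$ the \emph{tail} $w_\nu$. Stack the other $k-1$ components of all groups into a vector $h$ of length $K$, and put $x=(HD)^{-1}h$. Replace the inputs by full entries with the symbols $x_1,\ldots,x_K$ and $w_1,\ldots,w_N$.

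\item[2.] {\it Cascade:} Make $L$ passes, the first on the entries $x_1,\ldots,x_K$. In a pass, serve each of its entries alone for one round. From the entries of the pass that remain, repeatedly take a balanced subfamily with at most $g$ members and merge it, until no such subfamily is left. The choices depend only on the demand sets. The merged entries go to the next pass. The unmerged entries of all passes, and the merged entries produced by pass $L$, are called \emph{leftovers}.

\item[3.] {\it Split:} Replace each leftover or tail entry $(y,M)$ by the entries $(y_P,M\cap P)$, one for each class $P$ that meets $M$. The symbols $y_P$ are defined in (\ref{eq:split}) below.

\item[4.] {\it Flush:} Do the following for $n(\Delta+2B)$ rounds. For each class $P$, choose an entry from step 3 whose current demand set is exactly $P$, preferring one that came from a leftover. Serve the chosen entries together.
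\end{enumerate}

Step 4 is always possible, because each class starts with $N\ge n(\Delta+2B)$ entries that came from tails. The entries that survive step 4 stay in the ledger.

\subsection{Properties of a batch}
Regard the $mN$ input symbols as indeterminates. Every symbol of the batch is then a linear form on $\F^{mN}$. The symbols of the cascade are also linear forms in $x$. As forms in $x$, they depend only on the sequence of credited sets, and not on $D$.

\begin{lemma}\label{lem:cascade}
\itshape The cascade takes at most $nK$ rounds and produces at most $\Delta$ leftovers. For each receiver $j$, every $x_i$ is a linear combination of forms credited to $j$ and leftovers demanded by $j$. Each leftover occurs in at most $g^L$ of these $K$ expressions.
\end{lemma}

\begin{IEEEproof}
Each round credits someone, so an entry that has been served is demanded by at most $n-1$ receivers. A merge in the cascade therefore has $nk'\le(n-1)m'$. So each pass hands on at most a fraction $1-1/n$ of the number of entries it was given. This bounds the number of rounds by $nK$.

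After the rounds of a pass, the degrees of its remaining entries differ by at most $2B$. Removing balanced subfamilies does not change these differences. By Lemma \ref{lem:balance}, the pass leaves at most $2Bg$ entries unmerged. By (\ref{eq:K}) and the choice of $L$, the number of leftovers is at most
\[
2BgL+(1-1/n)^LK\le\Delta/2+\Delta/2.
\]

A symbol of a pass is credited to $j$, or is a leftover demanded by $j$, or enters a merge while demanded by $j$. In the last case it is a combination of the outputs of that merge and of forms credited to $j$. Each output is used for at most $g$ symbols of that pass. Substituting through the $L$ passes gives the required expressions.
\end{IEEEproof}

Let $Z_j\subseteq\F^{mN}$ be the common kernel of the inputs that $j$ does not demand and the forms credited to $j$ in the cascade. A form that vanishes on $Z_j$ is a combination of these forms, so $j$ knows it. For a class $P$, put $Z_P=\sum_{j\in P}Z_j$. The next lemma is the main step.

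\begin{lemma}\label{lem:split}
\itshape There is an invertible diagonal matrix $D$, depending only on $\mathcal F$ and $B$, such that the sum $\sum_PZ_P$ is direct after every run of the cascade with spread at most $B$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal C$ be the linear space of tuples $\xi=(\xi_P)$, with $\xi_P\in\F^K$, for which there are scalars $\omega_{P,\nu}$ satisfying
\begin{equation}\label{eq:relation}
\sum_PJ_P\begin{pmatrix}(H\xi_P)_\nu\\ \omega_{P,\nu}\end{pmatrix}=0,\qquad\nu=1,\ldots,N.
\end{equation}
Here $(H\xi_P)_\nu$ is block $\nu$ of $H\xi_P$. The \emph{support} of a tuple is the set of positions at which some $\xi_P$ is nonzero.

{\it Every nonzero tuple in $\mathcal C$ has more than $d$ positions in its support.} Otherwise, apply Lemma \ref{lem:mix} to the support. It gives a block $\nu$, a position $i$ in the support and a scalar $\gamma\ne0$ for which (\ref{eq:relation}) reads
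\[
\sum_P\big(\gamma\,\xi_P(i)\,J_P\ee_{k-1}+\omega_{P,\nu}\,J_P\ee_k\big)=0.
\]
Some $\xi_P(i)$ is nonzero, which contradicts Lemma \ref{lem:local}.

{\it Choice of $D$.} Choose the diagonal entries of $D$ independently and uniformly from $\F\setminus\{0\}$. Fix a nonzero tuple $\xi$ and write $D\xi=(D\xi_P)$. We claim that
\begin{equation}\label{eq:prob}
\Pr[D\xi\in\mathcal C]\le(q-1)^{-d}.
\end{equation}
If the support has at most $d$ positions, the probability is zero. Otherwise, pick $d$ positions of the support and condition on all other diagonal entries. At most one choice of the $d$ remaining entries puts $D\xi$ in $\mathcal C$. Indeed, two choices would give tuples whose difference is a nonzero member of $\mathcal C$ supported on those $d$ positions. This proves (\ref{eq:prob}).

By Lemma \ref{lem:cascade}, there are at most $2^{n^2K}$ possible runs of the cascade. For a given run, let $W_j\subseteq\F^K$ be the common kernel of the forms in $x$ credited to $j$. By the same lemma, a vector in $W_j$ is determined by the values of the leftovers on it, so $\dim W_j\le\Delta$. Put $W_P=\sum_{j\in P}W_j$. The set $\prod_PW_P$ has at most $q^{n\Delta}$ tuples and does not depend on $D$.

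Consider the event that $D\xi\in\mathcal C$ for some run and some nonzero $\xi\in\prod_PW_P$. Using $q-1\ge\sqrt q$, (\ref{eq:field}) and (\ref{eq:K}), its probability is at most
\[
2^{n^2K}q^{n\Delta}(q-1)^{-4n\Delta}\le2^{n^2K}q^{-n\Delta}<1.
\]
Fix a matrix $D$ outside this event.

{\it The sum is direct.} Suppose that $v_P\in Z_P$ and $\sum_Pv_P=0$. Let $\xi_P$ be the value of $x$ at $v_P$, and let $\omega_{P,\nu}$ be the value of $w_\nu$ at $v_P$. Then $\xi_P\in W_P$. In every group, $v_P$ is supported on $I_P$, so its part in group $\nu$ equals
\[
J_P\begin{pmatrix}(HD\xi_P)_\nu\\ \omega_{P,\nu}\end{pmatrix}.
\]
Hence $D\xi\in\mathcal C$, and $\xi=0$ by the choice of $D$. What remains is $\sum_P\omega_{P,\nu}J_P\ee_k=0$ for each $\nu$. By Lemma \ref{lem:local}, all $\omega_{P,\nu}$ vanish. Thus every $v_P$ is zero.
\end{IEEEproof}

We can now specify step 3. Since the sum is direct, for each form $y$ and class $P$ there is a form $y_P$ with
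\begin{equation}\label{eq:split}
y_P=y\ \text{ on }Z_P,\qquad y_P=0\ \text{ on }Z_{P'}\text{ for all }P'\ne P.
\end{equation}
Every receiver outside $P$ knows $y_P$. Every receiver in $P$ knows $y-y_P$, and so knows $y_P$ if it knows $y$. Hence $(y_P,M\cap P)$ is a valid entry, and it can stand in for $(y,M)$ at the receivers of $P$.

\begin{lemma}\label{lem:weight}
\itshape Between batches, the entries form a ledger in which each entry $e$ has weight at most $\Phi^{\,n-|M_e|}$.
\end{lemma}

\begin{IEEEproof}
Admission preserves this property, so consider a batch. Fix a class $P$ and a receiver $j\in P$. Up to symbols it knows, $j$ obtains the inputs it demands in group $\nu$ by applying $J_P$ to $((HDx)_\nu,w_\nu)$. Each $x_i$ occurs in at most 9 groups, and hence is used for at most $9\kappa$ inputs.

Substitute the expressions of Lemma \ref{lem:cascade}, replace each $y$ by $y_P$, and discard the terms that $j$ learned in the flush. Each input demanded by $j$ is now expressed, modulo $V_j$, through surviving entries demanded by $j$. For such an entry $e$, define $C_j(e)$ as the union of the sets $C_j(e')$ over the inputs $e'$ whose expressions use $e$. This gives a ledger.

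Every input demanded by $j$ has a demand set containing $P$, and so has weight at most $\Phi^{n-|P|}$. Also, $M_e\subseteq P$. There are three cases.

{\it Case 1 -- $e$ came from a leftover.} Then $e$ is used for at most $9\kappa g^L=\Phi$ inputs. During the flush some receiver gets at least $\Delta+2B$ credits, so every receiver gets at least $\Delta$. Each round that credits a member of $P$ shrinks the demand set of the entry chosen for $P$. At most $\Delta$ entries of this class came from leftovers, and they are chosen first. Hence $M_e\ne P$ after the flush, and
\[
|C_j(e)|\le\Phi\cdot\Phi^{n-|P|}\le\Phi^{n-|M_e|}.
\]

{\it Case 2 -- $e$ came from a tail and $P$ is not tight.} Then $e$ is used for at most $\kappa$ inputs. Their demand sets strictly contain $P$. So $|C_j(e)|\le\kappa\,\Phi^{n-|P|-1}\le\Phi^{n-|M_e|}$.

{\it Case 3 -- $e$ came from a tail and $P$ is tight.} The coefficients of a tail form the vector $J_P\ee_k$. By Lemma \ref{lem:local}, $e$ is used for just one input. So $|C_j(e)|\le\Phi^{n-|P|}\le\Phi^{n-|M_e|}$.
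\end{IEEEproof}

\subsection{The size of the ledger}

\begin{IEEEproof}[Proof of Theorem \ref{thm:module}]
Let $a$ be the number of admitted packets. Encoding, merging and splitting preserve the number of entries that each receiver demands. Each credit lowers that number by one, because every transmission serves entries whose demand sets partition $[n]$. So at all times receiver $j$ demands exactly $a-r_j$ entries.

Consider a moment just before an admission. Call an entry \emph{rare} if fewer than $\kappa N$ entries have its demand set. There are at most $2^n\kappa N$ rare entries. The other entries contain no balanced subfamily $\mathcal F$ with at most $g$ members. Otherwise a batch would be run, since $N$ groups need at most $3ngN=\kappa N$ entries with any one demand set.

The degrees of the entries that are not rare differ by at most $B+2^n\kappa N$. By Lemma \ref{lem:balance}, the ledger therefore has at most
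\[
\Lambda=(g+1)(B+2^n\kappa N)
\]
entries just after the admission. In particular, the module makes only finitely many admissions between two rounds. Since $a-r_j$ increases only at admissions, $0\le a-r_j\le\Lambda$ at all times.

Put $\Gamma=n\Phi^{n-1}\Lambda/B$, which does not depend on $B$. Between batches, Lemma \ref{lem:weight} shows that each receiver has at most $\Phi^{n-1}\Lambda$ undecoded admitted packets. So $a-\delta\le\Gamma B$. This remains true during a batch, since no packet is then admitted. It follows that $r-\Gamma B\le\delta\le a\le r+\Gamma B$.

Finally, $\log\kappa=O(n\log n)$ and $L=O(n^2\log n)$, so $\log\Gamma=O(n^4\log^2n)$.
\end{IEEEproof}

\section{The queuing module}\label{sec:queuing}
The queuing module limits the spread by withholding credit from receivers that are too far ahead. It chooses $B$ in proportion to the current number of undecoded packets.

\medskip
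\noindent{\it\underline{Algorithm 2}}

Time is divided into \emph{phases}. Let $u$ be the value of $U$ just before a phase begins.
\begin{enumerate}
\item[1.] {\it Uncoded phase:} If $u<8\Gamma$, the phase lasts one slot. Send the oldest packet not decoded by all receivers, if there is one.
\item[2.] {\it Coded phase:} Otherwise, start a new instance of Algorithm 1 with $B=\lfloor u/(8\Gamma)\rfloor$. When it asks for a packet, give it the oldest one that it has not admitted and that is not decoded by all receivers. In slot $t$, credit those $j\in R(t)$ that have $r_j<r+B$ at the start of the slot. A slot with no credits is not a round, and its symbol is sent again. End the phase at the first slot with $U\ge2u$ or $U\le u/2$, and discard the instance.
\end{enumerate}

The crediting rule keeps the spread at most $B$. A packet is always available for admission: during the phase more than $u/2\ge4\Gamma B$ packets are undecoded, and at most $\Gamma B$ of them have been admitted. Packets left undecoded by a discarded instance simply stay in the queue.

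Fix $\eta\in[0,1]$. Call slot $t$ \emph{calm} if it lies in a coded phase whose parameter satisfies $B\ge Q^\eta(t)+2$.

\begin{lemma}\label{lem:calm}
\itshape Suppose that slots $s+1,\ldots,t$ are calm and lie in one phase, with starting value $u$. Then
\[
U(t)+\eta(t-s)\le U(s)+3u/8.
\]
\end{lemma}

\begin{IEEEproof}
We may assume $t>s$, so that $B\ge2$. Let $r_j(\tau)$ and $r(\tau)$ be the counts of this instance after slot $\tau$. Put $F(\tau)=A(s,\tau]+\eta(\tau-s)$, which increases by at most 2 per slot. We show by induction that
\begin{equation}\label{eq:pace}
r(\tau)\ge r(s)+F(\tau)-(B-2),\qquad s\le\tau\le t.
\end{equation}
This is clear for $\tau=s$. For $\tau>s$, calmness gives
\begin{equation}\label{eq:service}
S_j(s',\tau]\ge F(\tau)-F(s')-(B-2),\qquad s\le s'\le\tau.
\end{equation}
If every reception of $j$ in $(s,\tau]$ was credited, then (\ref{eq:service}) with $s'=s$ gives the required bound on $r_j(\tau)$. Otherwise, let $s'$ be the last slot in $(s,\tau]$ with an uncredited reception by $j$. By the induction hypothesis,
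\[
r_j(s')=r(s'-1)+B\ge r(s)+F(s'-1)+2\ge r(s)+F(s').
\]
Adding (\ref{eq:service}) again gives the required bound on $r_j(\tau)$. This proves (\ref{eq:pace}).

By Theorem \ref{thm:module}, $\delta$ increases over these slots by at least $F(t)-B-2\Gamma B\ge F(t)-3u/8$. Since $A(s,t]$ packets arrive in the same slots, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Use Algorithm 2, and let $q_n$ be given by (\ref{eq:field}). Fix $t\ge1$. Slot 1 is not calm, so there is a last slot $s\le t$ that is not calm. Put $v=8\Gamma(Q^\eta(s)+3)$.

The phase containing $s$ has starting value at most $v$. This is immediate for an uncoded phase. For a coded phase, it follows from $u<8\Gamma(B+1)$ and $B<Q^\eta(s)+2$. As $U$ rises by at most one per slot, $U\le2v$ throughout this phase.

All later slots up to $t$ are calm. By Lemma \ref{lem:calm}, a phase consisting of calm slots has $U\le11u/8$ throughout, so it can end only with $U\le u/2$. The starting values of the phases that meet slots $s,\ldots,t$ are therefore at most $v,\,2v,\,v,\,v/2,\ldots$, and their sum is at most $5v$. Applying Lemma \ref{lem:calm} to the part of $(s,t]$ in each phase and adding, we get
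\[
U(t)+\eta(t-s)\le2v+\tfrac38\cdot5v\le4v\le96\,\Gamma\,(Q^\eta(s)+1).
\]
This is (\ref{eq:main}) with $c_n=96\Gamma$.
\end{IEEEproof}

\section{Decoding delay and delivery delay}\label{sec:delay}
\subsection{The upper bound for random traffic}

\begin{IEEEproof}[Proof of Theorem \ref{thm:random}]
Write $c=c_n$ and $\eta=\epsilon/2$, and put $Y_j(s',s]=A(s',s]-S_j(s',s]+\epsilon(s-s')$. Since $c\ge1$, Theorem \ref{thm:main} gives
\[
U(t)\le c+\max_j\max_{0\le s'\le s\le t}\{c\,Y_j(s',s]-\eta(t-s')\}.
\]
Let $Y_i^*\ge0$ be the maximum of $Y_j(s',s]$ over all $j$ and all $\max(0,t-2^i)\le s'\le s\le t$.

Count dyadic intervals backwards from $t$. Each interval in this maximum is a disjoint union of dyadic intervals, with at most two of each length $2^l$, $0\le l\le i$. For each $l$ there are at most $n2^{i-l}$ pairs of a receiver and such a dyadic interval. Bound the fourth power of a maximum by the sum of the fourth powers. Then (\ref{eq:moment}) and Minkowski's inequality give
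\[
\|Y_i^*\|_4\le\sum_{l=0}^i2\,(n2^{i-l})^{1/4}\,\sigma2^{l/2}\le13\,n^{1/4}\sigma2^{i/2}.
\]
Put $\theta=13cn^{1/4}\sigma$, and choose $i_0$ with $(\theta/\eta)^2\le2^{i_0}<2(\theta/\eta)^2$. Grouping by the size of $t-s'$, we have
\[
U(t)\le c+cY_{i_0}^*+\sum_{i>i_0}\big(cY_i^*-\eta2^{i-1}\big)_+.
\]
Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$,
\[
\E[U(t)]\le c+\theta2^{i_0/2}+\frac{8\theta^4}{\eta^3}\,2^{-i_0}\le c+\frac{20\,\theta^2}{\epsilon}.
\]
This proves the theorem, because $\sigma^2/\epsilon\ge1$.
\end{IEEEproof}

\subsection{The lower bound for in-order delivery}
Call two receivers \emph{synchronized} at a given time if $V_1=V_2$.

\begin{lemma}\label{lem:sync}
\itshape Suppose that no erasure occurs in $(s,t]$, and that by time $t$ both receivers have decoded every packet that arrived up to slot $s$. Then they are synchronized at time $t$.
\end{lemma}

\begin{IEEEproof}
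Everything sent up to slot $s$ is a combination of those packets. So both spaces are spanned by those packets and the symbols sent in $(s,t]$.
\end{IEEEproof}

Between two times of synchronization, $\dim V_1$ can grow by at most the smaller of the two receivers' numbers of receptions.

\begin{IEEEproof}[Proof of Theorem \ref{thm:order}]
(a) The path consists of cycles $i=1,2,\ldots$. Cycle $i$ has four parts:
\begin{itemize}
\item one slot with an arrival and $R=\{1\}$;
\item $i$ slots with arrivals and no erasures;
\item one slot with no arrival and $R=\{2\}$;
\item $i$ more slots with arrivals and no erasures.
\end{itemize}
On this path $Q_1=0$ and $Q_2\le1$. Suppose $\hat U$ is bounded. For large $i$, Lemma \ref{lem:sync} then applies at the end of each erasure-free stretch. So $\dim V_1$ grows by at most $2i$ in every sufficiently late cycle, while $2i+1$ packets arrive. This makes $\hat U$ unbounded, a contradiction.

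(b) We use three kinds of frames, each of $b$ slots.
\begin{itemize}
\item A \emph{plain} frame has arrivals in its first $b-1$ slots and no erasures.
\item A frame of \emph{type 1} has the same arrivals, and receiver 2 misses its last five slots.
\item A frame of \emph{type 2} has arrivals in its first $b-6$ slots, and receiver 1 misses its last five slots.
\end{itemize}
A \emph{stage} is $b$ frames of one kind. The path repeats a period of four stages: type 1, plain, type 2, plain.

With $\epsilon=1/b$, consider the quantity $Y_j$ of the previous proof. Over a whole frame, $Y_1=0$. Also $Y_2$ equals $5$, $0$ or $-5$ for a frame of type 1, a plain frame or a frame of type 2. Over part of a frame, $Y_j\le6$. Over any $\ell\ge1$ consecutive slots, therefore,
\[
Y_j\le12+5\min(\ell/b,\,b)\le17\sqrt\ell.
\]
This verifies (\ref{eq:moment}).

In each period, receiver 1 has $4b$ more receptions than there are arrivals. Call a period \emph{lossy} if the receivers are synchronized both at its start and at its midpoint. In the first half of a lossy period, $\dim V_1$ grows by at least $5b$ less than the number of receptions of receiver 1. Consider the first $p\ge b^2$ periods.

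Suppose at least $0.9p$ of them are lossy. Then $\hat U\ge bp/2$ at the end. As $\hat U$ rises by at most one per slot, its sum over these periods is at least $(bp)^2/8\ge b^4p/40$.

Otherwise, at least $p/10$ plain stages end without synchronization. By Lemma \ref{lem:sync}, each of them has an earlier packet that some receiver has still not decoded at the end of the stage. No packet arriving in the stage is delivered to that receiver during the stage. So $\hat U\ge i/2$ in the $i$th slot of the stage, and the stage contributes at least $b^4/4$ to the sum. The sum is again at least $b^4p/40$.

Dividing by the $4b^2p$ slots and letting $p\to\infty$ gives the bound $b^2/160$.
\end{IEEEproof}

\section{Overhead}\label{sec:overhead}
\subsection{Feedback and headers}
Each receiver feeds back one bit per slot. A packet that all receivers have decoded can be deleted from every symbol without changing any $V_j$. So a transmission need only involve packets that are still undecoded somewhere. As in \cite{ssm}, the header that carries the coefficients is not charged against capacity.

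\subsection{Storage}
For the same reason, the sender need only keep the $U(t)$ undecoded packets, besides the coefficients that describe its state. Each receiver need only keep a basis for the combinations of those packets that it knows. This is at most $U(t)$ symbols, and it includes any decoded packets retained for cancellation.

\subsection{Field size and computation}
Theorem \ref{thm:main} is an existence result. The field does not depend on the backlog or the load, but (\ref{eq:field}) requires $2^{O(n\log n)}$ bits per element. The matrices $G$, $H$ and $D$ can be found by a finite search, and we do not claim that this search is efficient. The code of Theorem \ref{thm:three} is explicit and works over $\mathbb F_3$.

\section{Applications and further extensions}
Theorem \ref{thm:main} applies when erasures are caused by interference, by mobility or by a scheduler, and no reliable model of them is available. An example is the multicast switch discussed in \cite{ssm}. Any schedule that keeps a flow's virtual queues bounded can also keep that flow's undecoded packets bounded.

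Three questions remain open. First, we do not know whether $U_j(t)\le c\,(Q_j(t)+1)$ can be guaranteed for every receiver and every slot when $n\ge4$, with $c$ depending only on $n$. Such a bound would protect a strong receiver from a weak one. Second, we have not tried to optimize $c_n$ or $q_n$, and polynomial values may be possible. Third, we have not treated delayed feedback or networks with several hops.

\section{Conclusions}
For any fixed number of receivers and a large enough field, immediate feedback lets a linear code keep the number of undecoded packets within constants of the peak ARQ backlog. This holds on every sample path and requires no spare capacity. For random traffic that satisfies a fourth-moment condition, it gives an average decoding delay of order at most $1/\epsilon$. In-order delivery behaves differently. Its backlog can be unbounded when the virtual queues never exceed one, and can be of order $1/\epsilon^2$ under the same moment condition.

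\appendices
\section{Proof of Lemma \ref{lem:balance}}
We use the Steinitz lemma in the form proved in \cite{steinitz}. If finitely many vectors of norm at most 1 in a $p$-dimensional normed space sum to zero, they can be ordered so that every partial sum has norm at most $p$.

Map a set $M\subseteq[n]$ to the vector with coordinates $\mathbf 1[j\in M]-\mathbf 1[n\in M]$, for $j<n$. A nonempty family is balanced exactly when its vectors sum to zero. Order a balanced family by the Steinitz lemma for the maximum norm. Its partial sums then take at most $(2n-1)^{n-1}=g$ values. If it has more than $g$ members, two nonempty partial sums coincide, and the family splits into two smaller balanced families. So every balanced family splits into balanced parts with at most $g$ members each.

Now take a nonempty family as in the lemma. For $i=1,\ldots,\beta$, add the set of receivers whose original degree is at least $i$ below the maximum, if this set is nonempty. The enlarged family is balanced, and we split it as above. By hypothesis, each part contains an added set. So there are at most $\beta$ parts, and at most $\beta g$ members. \hfill$\blacksquare$

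\section{Proof of Lemma \ref{lem:local}}
For each tight class $P$, fix an index $i_P$ with $M_{i_P}=P$, and let column $i_P$ of $G$ be $\ee_k$. This index lies in $I_{P'}$ only for $P'=P$. Call all other indices \emph{ordinary}. For an ordinary index $i$, let the column be $(1,\alpha_i,\ldots,\alpha_i^{k-1})^{\mathsf T}$.

If the $\alpha_i$ are distinct, property 1 follows from the Vandermonde determinant. For a tight class we get $J_P\ee_k=\ee_{i_P}$, which is property 3.

For property 2, let $f_P(X)$ be the product of $X-\alpha_i$ over the ordinary $i\in I_P$. We choose the $\alpha_i$ so that
\begin{equation}\label{eq:poles}
\sum_P\frac{\ell_P(X)}{f_P(X)}=0\ \text{ with all }\deg\ell_P\le1\quad\Longrightarrow\quad\text{all }\ell_P=0.
\end{equation}
Multiply by the product of all the factors $X-\alpha_i$. Condition (\ref{eq:poles}) then says that at most $2n$ given polynomials in $X$ are linearly independent. Their coefficients have degree at most 1 in each $\alpha_i$. So it holds exactly when some maximal minor of the coefficient matrix is nonzero.

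We first satisfy (\ref{eq:poles}) with repeated values. Reserve three of the $3n$ copies of $\mathcal F$ for each class, and pick distinct nonzero elements $\beta_P\in\F$. Put $\alpha_i=\beta_P$ if $i\in I_P$ lies in a copy reserved for $P$, and put all other $\alpha_i$ equal to zero. Then $\beta_P$ is a root of $f_P$ of multiplicity at least $3k_0-1$.

Two different classes lie together in at most $k_0-1$ members of $\mathcal F$. So for $P'\ne P$, the multiplicity of $\beta_P$ in $f_{P'}$ is at most $3k_0-3$. If $\ell_P\ne0$, then $\ell_P/f_P$ has a pole of order at least $3k_0-2$ at $\beta_P$, which the other terms cannot cancel. Thus (\ref{eq:poles}) holds for these values.

It follows that some maximal minor is a nonzero polynomial in the $\alpha_i$. Its product with $\prod_{i<i'}(\alpha_i-\alpha_{i'})$ has degree less than $2n+\kappa<q$ in each variable, and so is nonzero at some point over $\F$. This gives distinct values satisfying (\ref{eq:poles}).

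Now let $v_P\in\mathrm{span}\{J_P\ee_{k-1},J_P\ee_k\}$ and suppose $\sum_Pv_P=0$. The first $k-2$ components of $Gv_P$ vanish. Summing over ordinary indices, we therefore have
\[
\sum_i\frac{v_P(i)}{X-\alpha_i}=\sum_{l\ge k-2}X^{-l-1}\sum_iv_P(i)\,\alpha_i^l
\]
as a series in $1/X$. Since $\deg f_P\le k$, the left side equals $\ell_P/f_P$ with $\deg\ell_P\le1$. These functions sum to zero, so each vanishes by (\ref{eq:poles}). As the $\alpha_i$ are distinct, every ordinary coordinate of every $v_P$ is zero.

The coordinate $i_P$ can be nonzero only in $v_P$, so it vanishes too. Hence all $v_P$ are zero. Since each $J_P$ is injective, property 2 follows. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:mix}}
Let each of the $K$ columns choose 8 of the $N$ blocks, independently and uniformly with replacement. Fix a set of $s\le d$ columns, and reveal their $8s$ choices one at a time. Each choice repeats an earlier one with conditional probability at most $8s/N$. The probability that some set of $s$ columns has at least $2s$ repeats is therefore at most
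\[
\binom Ks\binom{8s}{2s}\Big(\frac{8s}N\Big)^{2s}\le\Big(\frac{1024\,\mathrm e^3\kappa s}N\Big)^s\le4^{-s}.
\]
These bounds sum to less than 1. So we can fix the choices so that every set of $s$ columns, $1\le s\le d$, has fewer than $2s$ repeats. Such a set chooses more than $6s$ distinct blocks, and more than $4s$ of them exactly once.

Let $E$ have, in each column, a 1 in the last row of every block chosen by that column, and zeros elsewhere. For a diagonal matrix $E'$, the determinant of $E+E'$ is a multilinear polynomial in the diagonal entries of $E'$. Their product has coefficient 1, so the polynomial is nonzero at some point of $\{0,1\}^K$. Take $H=E+E'$ at that point. It is invertible and has at most 9 nonzero entries per column.

Given a set $\mathcal T$ of $s$ columns, $1\le s\le d$, the entries of $E'$ in these columns meet at most $s$ blocks. Some block chosen exactly once by $\mathcal T$ is therefore not among them. This block has the required property. \hfill$\blacksquare$

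\end{document}
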